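\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newenvironment{Proof}{\noindent{\bf Proof }}{\hfill\rule{.6em}{.6em}\medskip}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large Matrix Chain Multiplication: Memoized Search is an Optimal Pure Dynamic Program for Every Order of the Dimensions}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The {\it matrix-chain multiplication} problem is solved by a cubic dynamic program found in textbooks, and by a quadratic one, due to Yao, that first compares the dimensions with each other. Le and Gusfield \cite{LG} recast the second as a memoized search. They showed that this search is quadratic on one family of inputs, and observed that it is much faster on random data. We ask whether a different recurrence could do better. We consider {\it pure} programs: straight-line programs that compute the exact optimal cost from $n$ unbounded positive integer dimensions, using only $\min$, $+$, $\times$ and positive integer constants. We prove three results.
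1) For {\it every} relative order of $n$ distinct dimensions, the memoized search is within a constant factor of the smallest pure program, even one designed for that order alone. In particular, the worst order needs $\Theta(n^2)$ operations.
2) A single pure program that is correct on all inputs needs $\Omega(n^3)$ operations, so the textbook method is optimal, up to a constant factor, among such programs.
3) For a uniformly random order, the memoized search and the smallest pure program both have expected size $\Theta(n\log n)$.
The bounds use no complexity assumptions. They do not apply to methods that subtract or that branch on computed values, such as the $O(n\log n)$-time method of Hu and Shing.
\end{abstract}

\section{Introduction}

In the {\it matrix-chain multiplication} problem we are given the dimensions of a chain of $n-1$ matrices, and we want the parenthesization that uses the fewest scalar multiplications. Equivalently \cite{HS}, the $n$ dimensions are written as weights on the nodes of a convex polygon, a triangle costs the product of its three weights, and we want the cheapest triangulation.

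The textbook dynamic program \cite{God} takes $\Theta(n^3)$ time. Hu and Shing \cite{HS} reduced this to $O(n\log n)$ with an intricate method of a different kind (see \cite{SW} for a corrected proof). Between the two lies the $O(n^2)$-time dynamic program of Yao \cite{Yao}, which uses the relative order of the weights to decide which sub-problems to solve. Le and Gusfield \cite{LG} supplied proofs for Yao's method, generalized it, and replaced its table by a top-down memoized search. They exhibited a polygon on which the search meets $\Theta(n^2)$ sub-problems, and reported experiments in which it meets about $n\log n$.

Their example concerns one recurrence. It leaves open whether some other recurrence, built from the same operations, would be faster on that polygon, on random data, or on any other input. It also leaves open whether the order of the weights has to be examined at all. We settle both questions for programs whose operations are $\min$, $+$ and $\times$. Following Jukna's terminology for $(\min,+)$ recurrences \cite{Juk}, we call such programs {\it pure}. Nothing is assumed about what their intermediate values mean; they need not be costs of sub-polygons.

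The earlier lower bounds that we know of do not answer these questions. Ramanan \cite{Ram} proved an $\Omega(n\log n)$ bound in linear decision trees for the variant in which a triangle costs the {\it sum} of its weights. Bradford, Choppella and Rawlins \cite{BCR} proved an $\Omega(n\log n)$ bound for a class of comparison algorithms, and bounds on the bit length of certain inputs. De Stefani and Gupta \cite{DG} bounded the memory traffic of the textbook recurrence. Alman, Turok, Yu and Zhang \cite{ATYZ} gave conditional cubic bounds for triangle costs of higher tensor rank or slice rank, which do not cover the matrix-chain cost.

Closest in method are the bounds of Kerr \cite{Kerr}, Jerrum and Snir \cite{JS} and Jukna \cite{Juk} for $(\min,+)$ circuits. There, each element of a solution has its own input variable. Here the $\binom n3$ triangle costs all come from $n$ inputs, and one multiplication can produce many of them at once. Further, a program may form expressions that are not the cost of any triangulation, provided that they never fall below the optimum.

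\medskip

We prove three results about pure programs that compute the exact optimal cost:

1) For each order $\pi$ of distinct weights we define a number $K(\pi)$. The search of Le and Gusfield uses $O(K(\pi))$ operations, and every pure program with integer constants that is correct for $\pi$ uses at least $K(\pi)/14$ (Theorems \ref{tupper} and \ref{tlower}). So the search is optimal among these programs, up to a constant factor, for {\it each} order, and its quadratic worst case cannot be improved by any of them. This kind of guarantee is in the spirit of instance optimality \cite{ABC} and universal optimality \cite{HHRTT}.

2) A pure program that is correct on all inputs has $\Omega(n^3)$ additions, even if it may use arbitrary positive real constants (Theorem \ref{tcubic}). So the comparisons made by Yao's method are what allow it to be subcubic.

3) For a uniformly random order, the mean of $K(\pi)$ is $n\ln n+O(n)$ (Theorem \ref{trandom}). This proves, for random orders, the growth rate observed in \cite{LG}, and shows that no pure program with integer constants improves on it.

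\medskip

All three results concern the product cost, and programs that are correct for weights of unbounded size. We claim nothing about programs that also use subtraction, division or $\max$, or that branch on computed values. We do not know whether the first result survives fractional constants.

\subsection{Basic definitions and tools}

Let $P$ be a convex polygon with $n\ge 3$ nodes, where node $v$ has a positive integer weight $w_v$. Edges on the boundary are {\it sides}, and other edges are {\it diagonals}. For a triangulation $T$, let
\[
W_T(w)=\sum_{\{a,b,c\}\in T}w_aw_bw_c ,\qquad \OPT(w)=\min_T W_T(w),
\]
where the sum is over the triangles of $T$. Let $d_T(v)$ be the number of triangles of $T$ that contain $v$. This is one more than the number of diagonals at $v$. Node $v$ is an {\it ear} if $d_T(v)=1$.

An {\it order} $\pi$ assigns the names $1,\dots,n$ to the nodes. We let $\Omega_\pi$ be the set of positive integer weight vectors with $w_1<\dots<w_n$, and $\Omega_*$ the set of all positive integer weight vectors. In this subsection $\Omega$ is any one of these sets.

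A {\it pure program} is an acyclic circuit whose source gates hold weights or positive real constants, and whose other gates apply $\min$, $+$ or $\times$ to two earlier gates. Its {\it size} is the number of these operations. It is {\it integral} if its constants are integers. It is {\it correct on} $\Omega$ if its output equals $\OPT(w)$ for all $w\in\Omega$. We write $g(w)$ for the value of gate $g$; it is positive and non-decreasing in $w$.

The textbook method is an integral pure program of size $O(n^3)$ that is correct on $\Omega_*$. Now consider an algorithm that also compares input weights with each other, and decides from the outcomes which pure operations to perform. It performs the same operations on all inputs in $\Omega_\pi$. So a lower bound for programs correct on $\Omega_\pi$ applies to that algorithm on {\it every} input with order $\pi$, even if its comparisons and bookkeeping are free.

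\paragraph*{Nearly equal weights}
For an integer vector $\xi$, let $A_T(\xi)=\sum_v d_T(v)\xi_v$. This is the additive cost studied in \cite{Ram,LG}. If $\one$ is the all-ones vector, then as $L\to\infty$,
\begin{equation}\label{eexpand}
W_T(L\one+\xi)=(n-2)L^3+A_T(\xi)L^2+O(L).
\end{equation}
We say that $\xi$ {\it exposes} $T$ if $L\one+\xi\in\Omega$ for all large integers $L$, and $T$ is the only triangulation that minimizes $A_T(\xi)$. By (\ref{eexpand}), $T$ is then the only optimal triangulation at $L\one+\xi$ for all large $L$.

We call a sequence of positive integers {\it rapidly increasing} if each term is sufficiently large compared with those before it. We will only need this for finitely many linear forms at a time, and the point is that each form then has the sign of its last non-zero coefficient.

\paragraph*{Traces}
Fix a pure program that is correct on $\Omega$. If we select one input of each $\min$ gate, and let the gate copy that input, then every gate computes a non-zero polynomial with non-negative coefficients. On positive weights this polynomial is at least the true value of the gate.

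\begin{Lemma}\label{ltrace}
If $T$ is exposed, then for some selection the output polynomial is $W_T$.
\end{Lemma}

\begin{Proof}
By continuity and homogeneity, there is a non-empty open cone whose integer points lie in $\Omega$ and have $T$ as their optimal triangulation. At each such point, $W_T$ agrees with the output polynomial $F$ of some selection. So the product of $F-W_T$ over all selections vanishes at all of these points. They include arbitrarily large cubical grids, so the product is the zero polynomial. Hence one of its factors is zero.
\end{Proof}

For each exposed $T$ we fix one such selection. The {\it trace} of $T$ is the set of gates reached from the output by following both inputs of each $+$ and $\times$ gate, and the selected input of each $\min$ gate. Traces play the role of the parse trees in \cite{JS}. For a gate $g$ in the trace, let $g^T$ be its polynomial, and let $\delta_g^T(v)$ be the sum of the coefficients of the monomials of $g^T$ that contain $w_v$.

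\begin{Lemma}\label{lexchange}
Let $g$ be in the traces of the exposed triangulations $T$ and $T'$.
\begin{itemize}
\item[a)] There is a monomial $\mu$ such that every monomial of $\mu g^T$ occurs in $W_T$. In particular, $g^T$ is homogeneous and multilinear, of degree at most three. If the program is integral, each non-zero coefficient of $g^T$ is 1.
\item[b)] There is a constant $C$ such that for all $w\in\Omega$,
\[
g^T(w)-g^{T'}(w)\le C\,\bigl(W_T(w)-\OPT(w)\bigr).
\]
\item[c)] $g^T$ and $g^{T'}$ have the same degree and the same sum of coefficients. If $\xi$ exposes $T$, then $\delta_g^T\cdot\xi\le\delta_g^{T'}\cdot\xi$.
\end{itemize}
\end{Lemma}

\begin{Proof}
a) Follow a path in the trace from $g$ to the output. Each step copies the current polynomial, adds a polynomial to it, or multiplies it by one, and nothing cancels. So $W_T=Ug^T+V$, where $U\ne0$ and $V$ have non-negative coefficients. All of these coefficients are integers if the program is integral. Take any monomial $\mu$ of $U$.

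b) For a gate $h$ in the trace of $T$, put $D(h)=h^T(w)-h(w)\ge0$. Let $k$ be the gate after $h$ on the path. If $k$ is a $+$ gate or a $\min$ gate, then $D(k)\ge D(h)$. If $k=h\times h'$, then $D(k)\ge D(h)h'(w)\ge D(h)h'(\one)$. So $D(g)$ is at most a constant times the value of $D$ at the output, which is $W_T(w)-\OPT(w)$. Finally, $g(w)\le g^{T'}(w)$.

c) If $\xi$ exposes $T$, then b) gives $g^T(L\one+\xi)\le g^{T'}(L\one+\xi)$ for all large $L$. If $g^T$ has degree $j$ and coefficient sum $\sigma$, the left side is
\[
\sigma L^j+(\delta_g^T\cdot\xi)L^{j-1}+O(L^{j-2}).
\]
So $(j,\sigma)$ is lexicographically at most the corresponding pair for $T'$. By symmetry the pairs are equal. Comparing the second terms gives the last claim.
\end{Proof}

By c), we may speak of {\it the degree} of a gate that lies in some trace.

\section{The Size of the Memoized Search}

Fix an order $\pi$, so that $a<b$ means that node $a$ is lighter than node $b$. As in \cite{Yao,LG}, an ordered pair $(a,b)$ of distinct nodes is a {\it bridge} if the clockwise walk from $a$ to $b$ passes only through nodes heavier than both. The bridge {\it encloses} these nodes. A bridge that encloses nothing is a side. Any other bridge is determined by the lightest node $x$ it encloses, since its ends are the nearest nodes lighter than $x$ in the two directions.

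We say that $z$ {\it governs} $x$ if $z$ is the lighter end of a bridge that encloses $x$, and we define
\[
K(\pi)=\bigl|\{(z,x): z \mbox{ governs } x\}\bigr|.
\]
Node 1 governs every $x\ge3$, and $z$ can govern $x$ only if $x\ge z+2$. Hence $n-2\le K(\pi)\le\binom{n-1}2$.

The search rests on the following facts, due to Hu and Shing and to Yao. They are Theorem 1.1 and Corollary 1.1 of \cite{LG}.

\begin{Theorem}\label{tknown}
Consider an optimal triangulation of a polygon with distinct positive weights. The lightest node is joined to the second and third lightest nodes. If those are its two neighbors on the polygon, and there are at least four nodes, then either they are joined to each other, or the lightest node is joined to the fourth lightest.
\end{Theorem}

For a bridge $(a,b)$, let $E(a,b)$ be the optimal cost of the sub-polygon on $a$, $b$ and the enclosed nodes. Let $G(a,b,z)$ be the optimal cost when a node $z$, lighter than $a$ and $b$, is added. These sub-polygons are the {\it cones} of \cite{Yao,LG}. For a side, $G(a,b,z)=w_aw_bw_z$ and $E(a,b)=0$; zero terms are simply left out of sums. Otherwise, let $x$ be the lightest enclosed node. Theorem \ref{tknown} gives
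\begin{align*}
E(a,b)&=\begin{cases}E(a,x)+G(x,b,a)&\mbox{if } a<b,\\ G(a,x,b)+E(x,b)&\mbox{if } b<a,\end{cases}\\
G(a,b,z)&=\min\{\,w_aw_bw_z+E(a,b),\ G(a,x,z)+G(x,b,z)\,\},
\end{align*}
and $\OPT=E(1,2)+E(2,1)$. The {\it memoized search} evaluates these equations top-down, solving each sub-problem that it meets once.\footnote{The description in \cite{LG} treats the root separately, and merges two steps when $x$ is next to the lighter end. Neither difference affects the count below.}

\begin{Theorem}\label{tupper}
On inputs with order $\pi$, the arithmetic of the memoized search is an integral pure program of size $O(K(\pi))$.
\end{Theorem}

\begin{Proof}
A node $z$ becomes a third argument only when the search expands $E$ at a bridge with lighter end $z$. It is then passed only to bridges inside that one. So if the search meets $G(a,b,z)$, and $(a,b)$ is not a side, then $z$ governs the lightest node enclosed by $(a,b)$. Hence at most $K(\pi)$ values of $G$ are expanded. At most $n-2\le K(\pi)$ values of $E$ are expanded. Each expansion takes $O(1)$ operations, including those for any sides that it meets.
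\end{Proof}

\section{The Search is Optimal for Every Order}

\begin{Theorem}\label{tlower}
For every order $\pi$, an integral pure program that is correct on $\Omega_\pi$ has at least $(K(\pi)-4n)/8$ multiplications, and has size at least $K(\pi)/14$.
\end{Theorem}

Throughout this section we fix $\pi$ and such a program. For all but $4n$ of the pairs counted by $K(\pi)$, we will name a triangulation and one of its triangles, and charge the pair to the multiplication that creates the triangle. We then show that no multiplication is charged more than eight times.

\subsection{A two-parameter family of triangulations}

Let $P_t$ be the sub-polygon on nodes $1,\dots,t$. For $x\ge3$, let $B(x)$ be the set of the two neighbors of $x$ on $P_x$, and let $\Delta_x$ be the triangle $B(x)\cup\{x\}$. The heavier node of $B(x)$ is the {\it parent} of $x$.

A {\it pocket} of $P_s$ is a maximal run of consecutive nodes of $P$ that are all heavier than $s$. Its {\it ends} are the two nodes of $P_s$ on either side of the run. We note two facts.

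First, a node $y\ge3$ is the parent of at most two nodes, since each of them is the lightest node of a pocket of $P_y$ that has $y$ as an end.

Second, a node $z\ge2$ governs $x$ if and only if $x$ is in a pocket of $P_z$ with end $z$, and lies strictly between $z$ and the lightest node $m$ of that pocket. In one direction, $z$ and $m$ are the ends of a bridge. In the other, if $z$ is the lighter end of a bridge that encloses $x$, then the other end lies in the same pocket as $x$, so $m$ is not enclosed.

For $3\le s<t\le n$, the triangulation $T(s,t)$ consists of the following triangles.
\begin{itemize}
\item It contains $\Delta_x$ for $3\le x\le s$ and for $x>t$.
\item Consider each pocket of $P_s$ whose lightest node $m$ is at most $t$, and let $a$ and $b$ be its ends. Then $T(s,t)$ contains the triangle $\{a,m,b\}$. The part of $P_t$ between $a$ and $m$ is triangulated by a fan from $a$, and the part between $m$ and $b$ by a fan from $b$.
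\end{itemize}
If $x=s$ or $x>t$, then $T(s,t)$ restricts to a triangulation of $P_x$ in which $x$ is an ear. So the only lighter nodes joined to such an $x$ are the two in $B(x)$.

\begin{Lemma}\label{lexpose}
Let $\xi_v=\eta_2+\dots+\eta_v$, with $\xi_1=0$, where the sequence
\begin{equation}\label{eorder}
\eta_2,\dots,\eta_s,\quad \eta_{s+2},\dots,\eta_t,\quad \eta_{s+1},\quad \eta_{t+1},\dots,\eta_n
\end{equation}
is rapidly increasing. Then $\xi$ exposes $T(s,t)$.
\end{Lemma}

\begin{Proof}
Since $\xi_1<\dots<\xi_n$, we have $L\one+\xi\in\Omega_\pi$. The coefficient of $\eta_j$ in $A_T(\xi)$ is $D_j=\sum_{v\ge j}d_T(v)$. So a minimizer of $A_T(\xi)$ minimizes the $D_j$ one after another, reading (\ref{eorder}) from right to left. There are four stages.

1) Minimizing $D_n$ makes $n$ an ear. With $\Delta_n$ fixed, minimizing $D_{n-1}$ makes $n-1$ an ear of what remains. Continuing in this way forces $\Delta_x$ for all $x>t$, and leaves $P_t$ to be triangulated.

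2) Up to a constant, $D_{s+1}$ is now the number of endpoints heavier than $s$ on the $t-3$ diagonals used in $P_t$. Suppose that $q$ pockets of $P_s$ meet $P_t$. At most $s-3+q$ of the diagonals have both endpoints in $P_s$, so this number is at least $t-s-q$. Equality holds exactly when the two ends of each pocket are joined, and no diagonal has two endpoints heavier than $s$. That is, each pocket has a triangle $\{a,m',b\}$, for some node $m'$ of the pocket, with a fan from $a$ on one side of it and a fan from $b$ on the other.

3) In such a triangulation of $P_t$, the node $m'$ is joined to both ends of its pocket, and every other node of the pocket is joined to exactly one end. So for $s+2\le j\le t$, $D_j$ is a constant plus the number of pockets with $m'\ge j$. These quantities are all minimized when each $m'$ is the lightest node of its pocket, and by no other choice.

4) Only the triangulation of $P_s$ is now free. As in stage 1), minimizing $D_s,D_{s-1},\dots$ forces $\Delta_x$ for $3\le x\le s$.
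\end{Proof}

\subsection{Gates shared by two traces}

For a vector $\delta$ indexed by the nodes, write $\delta(\le s)=\sum_{v\le s}\delta(v)$. Let $\mathbf e_a$ be the unit vector of node $a$.

\begin{Lemma}\label{lshare}
Let $g$ be in the traces of $T(s,t)$ and $T(s',t')$, with vectors $\delta$ and $\delta'$ respectively. Then $\delta=\delta'$ under any one of these conditions:
\begin{itemize}
\item[i.] $s=s'$ and $\delta(\le s)=\delta'(\le s)$;
\item[ii.] $\delta(\le s)=0$ and $\delta'(\le s')=0$;
\item[iii.] $\delta'-\delta$ is a multiple of $\mathbf e_a-\mathbf e_b$ for some nodes $a,b$.
\end{itemize}
Also, with no further condition,
\begin{itemize}
\item[iv.] $\delta(v)=\delta'(v)$ for all $v>\max(t,t')$.
\end{itemize}
\end{Lemma}

\begin{Proof}
Suppose that $\varphi=\delta'-\delta$ is not zero. By Lemma \ref{lexchange}c), its entries sum to zero; $\varphi\cdot\xi\ge0$ when $\xi$ exposes $T(s,t)$; and $\varphi\cdot\xi\le0$ when $\xi$ exposes $T(s',t')$. Both exposing vectors are strictly increasing, which rules out iii.

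Let $M$ be the heaviest node with $\varphi(M)\ne0$. We claim:
\begin{equation}\label{eclaim}
\mbox{if } M>t \mbox{ or } \delta(\le s)\le\delta'(\le s), \mbox{ then } \varphi(M)>0.
\end{equation}
Put $\Phi_j=\sum_{v\ge j}\varphi(v)$. For the vector of Lemma \ref{lexpose} we have $\varphi\cdot\xi=\sum_{j\ge2}\Phi_j\eta_j$. So the last non-zero $\Phi_j$ in the order (\ref{eorder}) is positive. Note that $\Phi_M=\varphi(M)$, and $\Phi_j=0$ for $j>M$. If $M>t$ or $M\le s+1$, the last non-zero one is $\Phi_M$, and we are done. Otherwise it is $\Phi_{s+1}$ or $\Phi_M$. In that case the hypothesis gives $\Phi_{s+1}=\delta(\le s)-\delta'(\le s)\le0$, so it must again be $\Phi_M$. This proves (\ref{eclaim}).

Under i or ii, or if $M>\max(t,t')$, we can apply (\ref{eclaim}) both as it stands and with the two triangulations exchanged. Then $\varphi(M)$ is both positive and negative, a contradiction.
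\end{Proof}

\subsection{Counting the multiplications}

We now prove Theorem \ref{tlower}.

\medskip

\begin{Proof}
Call a pair $(z,x)$ {\it proper} if $z$ governs $x$, $z\ge3$, and $z\notin B(x)$. There are at least $K(\pi)-4n$ proper pairs.

Let $(z,x)$ be proper, let $T=T(z,x)$, and let $p$ be the parent of $x$. Let $m$ be the lightest node in the pocket of $P_z$ that contains $x$. Node $x$ lies strictly between $z$ and $m$, and $m<x$. Since $z\notin B(x)$, both nodes of $B(x)$ lie in the pocket, no farther from $z$ than $m$. The heavier of them is not $m$. So $p$ and $x$ both lie strictly between $z$ and $m$, and $\{z,p,x\}$ is a triangle of the fan from $z$ in $T$.

Follow the monomial $w_zw_pw_x$ down the trace of $T$ from the output, moving to an input of degree three that contains it for as long as there is one. We stop at a multiplication $g=h\times k$, where $h$ has degree one and $k$ has degree two. We charge $(z,x)$ to $g$.

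There is a node $y\in\{z,p,x\}$ such that $w_y$ is a term of $h^T$, and the product of the other two weights is a term of $k^T$. Let $e$ be the edge joining those other two nodes. By Lemma \ref{lexchange}a), all coefficients are 1, and each term of $h^Tk^T$ is a triangle of $T$. At most two triangles contain $e$, so $h^T$ has one or two terms. By Lemma \ref{lexchange}c), this number is the same for all pairs charged to $g$. We fix $g$ and count those pairs. Items i--iv refer to Lemma \ref{lshare}.

\medskip

Case 1) $h^T=w_y$. By iii, $y$ is the same node for all pairs charged to $g$.

First consider the pairs with $z=y$. Only two nodes lighter than $z$ are joined to $z$ in $T$, and each of the two edges is in at most two triangles. So $\delta_k^T(\le z)\in\{0,1,2,3,4\}$. Suppose that $(z,x)$ and $(z,x')$, with $x<x'$, give the same value. By i, their vectors at $k$ are equal. Node $x'$ occurs in $k^{T(z,x')}$, so it occurs in $k^{T(z,x)}$, and so $x'$ is joined to $z$ in $T(z,x)$. Since $x'>x$, this means that $z\in B(x')$, which is false. Hence there are at most five such pairs.

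Next consider the pairs with $y\in\{p,x\}$. Either $x=y$ or $y$ is the parent of $x$, so there are at most three choices of $x$. We show that $x$ determines $z$. Since $y$ lies strictly between $z$ and $m$, each triangle of $T$ at $y$ is either $\Delta_v$ for some $v>x$, or $\{z,y,j\}$ for a neighbor $j$ of $y$ on $P_x$. Therefore
\[
k^T=w_z\sum_{j\in J}w_j+\sum_{v\in V}\ \prod_{a\in\Delta_v\setminus\{y\}}w_a .
\]
Here $V$ is a set of nodes heavier than $x$, and $J$ is a set of neighbors of $y$ on $P_x$ that includes the node of $\{p,x\}$ other than $y$. Let $(z',x)$ be another such pair, with sets $J'$ and $V'$. If $V\ne V'$, the two vectors at $k$ differ at the heaviest node that is in just one of $V$ and $V'$, contrary to iv. So $V=V'$. The two polynomials have equally many terms, so $|J|=|J'|$, and hence $J=J'$. The vectors then differ by $|J|(\mathbf e_{z'}-\mathbf e_z)$, and iii gives $z=z'$.

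So at most $5+3=8$ pairs are charged to $g$ in Case 1).

\medskip

Case 2) $h^T=w_y+w_{y^*}$, where $y$ and $y^*$ complete the two triangles of $T$ on $e$. Any edge that forms triangles of $T$ with both $y$ and $y^*$ crosses the segment from $y$ to $y^*$, and $e$ is the only edge of $T$ that does so. Hence $k^T$ has just one term, the one for $e$.

First consider the pairs with $y=z$. Then $k^T=w_pw_x$, and $x>p>z$. By ii applied to $k$, all of these pairs have the same $x$. The edge $\{p,x\}$ is a side of $P_x$, and the triangle of $T$ on its outer side does not depend on $z$. So the pairs also have the same $y^*$. By iii applied to $h$, they have the same $z$. Hence there is at most one such pair.

Next consider the pairs with $y\in\{p,x\}$, and let $y'$ be the other node of $\{p,x\}$. Then $k^T=w_zw_{y'}$. Node $y'$ is cut off by the edge $\{z,m\}$ of $T$, so its neighbor $y^*\ne z$ is in the pocket. Thus $y$ and $y^*$ are both heavier than $z$. By ii applied to $h$, the set $\{y,y^*\}$ is the same for all of these pairs. This leaves two choices of $y$, and for each of them at most three choices of $x$. These choices determine $y'$, and then iii applied to $k$ determines $z$.

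So at most $1+6=7$ pairs are charged to $g$ in Case 2).

\medskip

It follows that there are at least $(K(\pi)-4n)/8$ multiplications. The size $S$ is also at least $n-1\ge 2n/3$, since $W_T$ involves all $n$ weights. So $K(\pi)\le 8S+4n\le14S$.
\end{Proof}

In the polygon of \cite[Section 4]{LG}, node 1 is followed by the even nodes in increasing order, and then by the other odd nodes in decreasing order. There, $z$ and $z+1$ are the ends of a bridge that encloses all heavier nodes, so $K(\pi)=\binom{n-1}2$. That example is therefore hard for all integral pure programs.

\begin{Corollary}
There is an order $\pi$ for which every integral pure program that is correct on $\Omega_\pi$ has at least $n^2/16-O(n)$ multiplications.
\end{Corollary}

\section{Without the Order, the Cubic Bound is Tight}

\begin{Theorem}\label{tcubic}
Every pure program that is correct on $\Omega_*$, integral or not, has $\Omega(n^3)$ additions.
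\end{Theorem}

Fix such a program, and assume that $n$ is large. We will construct a random triangulation whose trace always contains an addition of a certain kind, but contains any given one of them with probability $O(n^{-3})$.

\subsection{Skeletons}

A {\it skeleton} is a partition of $P$, by non-crossing diagonals, into triangles and quadrilaterals. We require that there be at least one triangle, and that each quadrilateral have two opposite edges that are sides of $P$. We call the quadrilateral a {\it cell}, and those two sides its {\it rails}. A {\it refinement} of the skeleton is a triangulation obtained by choosing a diagonal in each cell.

List the faces of a skeleton as $F_0,F_1,F_2,\dots$, where $F_0$ is a triangle, and each later $F_i$ meets the union of the earlier faces in one diagonal $\{a,b\}$. Let $H_1,H_2,\dots$ be rapidly increasing. We define a vector $\xi$, starting with $\xi=0$ on $F_0$. If $F_i$ is a triangle with new node $c$, put $\xi_c=H_i$. If $F_i$ is a cell, its rails are $\{a,a'\}$ and $\{b,b'\}$ for two new nodes $a'$ and $b'$, and we put
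\[
\xi_{a'}=\xi_a+H_i,\qquad \xi_{b'}=\xi_b+H_i .
\]

\begin{Lemma}\label{lskeleton}
The triangulations that minimize $A_T(\xi)$ are exactly the refinements of the skeleton.
\end{Lemma}

\begin{Proof}
We prove this for the polygon $F_0\cup\dots\cup F_i$, by induction on $i$. A minimizer must minimize the coefficient of $H_i$. If $F_i$ is a triangle, that coefficient is $d_T(c)$, so $c$ is an ear. If $F_i$ is a cell, it is $d_T(a')+d_T(b')$. This is at least 3, since adjacent nodes are not both ears. It equals 3 exactly when one of the two nodes is an ear and the other is an ear of what remains. So in both cases the coefficient is least exactly when $T$ contains $\{a,b\}$. The two triangulations of a cell have equal additive cost, since $\xi_a+\xi_{b'}=\xi_{a'}+\xi_b$. The induction hypothesis applies on the other side of $\{a,b\}$.
\end{Proof}

A triangulation is itself a skeleton, so every triangulation is exposed and has a trace.\footnote{That every parenthesization is the unique optimum for some input was shown by L\'opez, Karlsson and Bientinesi \cite{LKB}.}

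Let $g$ be a gate of degree three in the trace of $T$. For a side $e$, let $\kappa_g(e)$ be the coefficient in $g^T$ of the one triangle of $T$ that contains $e$.

\begin{Lemma}\label{lside}
The number $\kappa_g(e)$ is the same for all $T$ whose trace contains $g$.
\end{Lemma}

\begin{Proof}
Give weight $L$ to both ends of $e$, and weight 1 to all other nodes. Every triangulation costs $L^2+O(L)$, so the right side of Lemma \ref{lexchange}b) is $O(L)$. The coefficient of $L^2$ in $g^T$ is therefore at most that in $g^{T'}$, and by symmetry they are equal.
\end{Proof}

\begin{Lemma}\label{lflip}
Let $T$ and $T'$ be refinements of one skeleton that differ in the cell with rails $e$ and $e'$, and possibly in other cells. If a gate $g$ of degree three is in both traces, then $\kappa_g(e)=\kappa_g(e')$.
\end{Lemma}

\begin{Proof}
By Lemma \ref{lskeleton} and (\ref{eexpand}), both $T$ and $T'$ are within $O(L)$ of optimal at $L\one+\xi$. Using Lemma \ref{lexchange}b) in both directions, we get $(\delta_g^T-\delta_g^{T'})\cdot\xi=0$. The left side is a linear form in the rapidly increasing numbers $H_i$, so all of its coefficients are zero.

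This form is the sum, over triangles, of the coefficient in $g^T-g^{T'}$ times the total of $\xi$ on the triangle. Group its terms by faces.
\begin{itemize}
\item $F_0$ contributes zero. Any other triangle $F_i$ contributes a multiple of $\xi_a+\xi_b+H_i$.
\item A cell in which $T$ and $T'$ agree contributes zero by Lemma \ref{lside}, since each of its two triangles contains a rail.
\item Let $F_i$ be a cell in which they differ, and let $\kappa$ and $\kappa'$ be the values of $\kappa_g$ on its rails $\{a,a'\}$ and $\{b,b'\}$. Up to sign, it contributes
\[
\kappa(\xi_{b'}-\xi_b)+\kappa'(\xi_a-\xi_{a'})=(\kappa-\kappa')H_i .
\]
\end{itemize}
So the contribution of $F_i$ involves only $H_1,\dots,H_i$, and it involves $H_i$ unless it is identically zero. The last non-zero contribution could not be cancelled. Hence all contributions are zero.
\end{Proof}

\subsection{Balanced additions}

For a gate $g$ of degree three, let $S_g$ be the set of sides $e$ with $\kappa_g(e)>0$. An addition $g=h+k$ of degree three has $S_g=S_h\cup S_k$. We call it {\it balanced} if $|S_g|>n/2$ and $|S_h|,|S_k|\le n/2$. Stopping at a balanced gate is a standard device in circuit complexity \cite{Hya,Val}.

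\begin{Lemma}\label{lbalanced}
If $d_T(v)\le n/8$ for every node $v$, then the trace of $T$ contains a balanced addition.
\end{Lemma}

\begin{Proof}
At the output, $|S_g|=n$. Move down the trace to an input $h$ of degree three with $|S_h|>n/2$ for as long as there is one. We cannot stop at a $\min$ gate, or at a multiplication by a gate of degree zero. Suppose that we stop at a product $g$ of a linear gate and a quadratic gate. By Lemma \ref{lexchange}a), the linear factor has at most two terms. If $w_y$ occurs in it, the quadratic factor has at most $d_T(y)$ terms. A triangle contains at most two sides, so $|S_g|\le4d_T(y)\le n/2$, a contradiction. So we stop at an addition, and it is balanced.
\end{Proof}

A balanced addition colors the sides of $P$ with three colors, whose classes are $S_h$, $S_g\setminus S_h$, and the rest. By Lemma \ref{lside}, this coloring depends only on the gate. No color is used more than $n/2$ times. We call a node a {\it break} if its two sides have different colors. We call a cell {\it split} if its rails have different colors; a cell that is not split takes the color of its rails.

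If the trace of $T$ contains $g$, then it contains $h$. No ear of $T$ is then a break, since the two sides at an ear lie in the same triangle. Also, by Lemma \ref{lflip} applied to $g$ and $h$, all refinements of a skeleton whose traces contain $g$ agree in every split cell. So if a skeleton has $\beta$ split cells, and $T$ is a uniformly random refinement of it, then
\begin{equation}\label{eprob}
\Pr[\,g \mbox{ is in the trace of } T\,]\le 2^{-\beta},
\end{equation}
and the probability is zero if the skeleton cuts off a break as an ear.

\subsection{A random skeleton}

We build the skeleton in three steps. The ears will handle colorings with many breaks, and the cells will handle colorings with few.

\paragraph*{Ears}
Divide the nodes into consecutive blocks of between 100 and 200 nodes. Pick one node from each block, uniformly and independently. Keep a picked node unless the node just before it on $P$ was also picked. No two kept nodes are adjacent, and we cut off each of them as an ear. Let $e_1,\dots,e_N$ be the sides that are not in these triangles, in clockwise order, with indices taken modulo $N$. Then $N\ge0.98n$.

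\paragraph*{Cells}
Let $q=\lfloor n/100\rfloor$. For $1\le i\le5$, choose a {\it corner} $c_i$ uniformly and independently from the $q$ integers that follow $\lfloor(i-1)N/5\rfloor$. Put $c_6=c_1+N$. The sides $e_j$ with $c_i<j\le c_{i+1}$ form {\it leg} $i$. For $1\le \ell\le(c_{i+1}-c_i-1)/2$, the $\ell$-th cell of leg $i$ is the quadrilateral with rails
\[
e_{c_i+\ell}\quad\mbox{and}\quad e_{c_{i+1}+1-\ell}.
\]
These pairs of rails are nested within each leg, so the cells and ear triangles do not overlap. A leg has at least $N/5-q\ge0.186n$ sides, and all but at most two are rails. So each leg has at least $0.18n$ rails.

\paragraph*{The rest}
Triangulate each remaining region by a zigzag, which puts each of its nodes in at most three of its triangles. A node is in at most two cells or ear triangles, since each of those uses one of its sides, and so it is in at most three remaining regions. Hence $d_T(v)\le13$ in every refinement $T$.

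\begin{Lemma}\label{lrare}
Let $T$ be a uniformly random refinement of this random skeleton. Any fixed balanced addition is in the trace of $T$ with probability $O(n^{-3})$, where the implied constant is absolute.
\end{Lemma}

\begin{Proof}
Let $r$ be the number of breaks in the coloring of the gate; $r\ge2$.

We first bound the probability that no kept node is a break. At least $r/200$ blocks contain a break, and we can choose at least $r/600$ of them with no two consecutive. For each chosen block, consider the event that a break is picked in it, and that the last node of the preceding block is not picked. This event has probability at least $1/300$, and it implies that a break is kept. The events depend on disjoint pairs of blocks, so they are independent. Hence no break is kept with probability at most $\exp(-\gamma r)$, where $\gamma=1/180000$.

Now fix the ears. Let $Z$ be the set of residues $j$ modulo $N$ for which $e_j$ and $e_{j+1}$ have different colors. Then $|Z|\le r$. Fix an integer $\beta\le n/100$, and consider a choice of corners that gives exactly $\beta$ split cells. Every leg has a cell that is not split. The color of its first such cell is the {\it base color} of the leg.

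Call leg $i$ {\it mixed} if it has unsplit cells of two colors. It then has unsplit cells of different colors at positions $\ell<\ell'\le\ell+\beta+1$. So $Z$ meets both of the intervals
\[
[\,c_i+\ell,\ c_i+\ell'-1\,]\quad\mbox{and}\quad[\,c_{i+1}+1-\ell',\ c_{i+1}-\ell\,].
\]
Adding, we see that $c_i+c_{i+1}$ is within $\beta$ of an element of $Z+Z$, modulo $N$.

Call corner $c_i$ {\it mixed} if the two legs that meet there have different base colors. The first unsplit cell of a leg is among its first $\beta+1$ cells, so $c_i$ is then within $\beta$ of an element of $Z$.

Associate the linear form $c_i$ with a mixed corner, and the form $c_i+c_{i+1}$ with a mixed leg (using $c_5+c_1$ for leg 5). We claim that three of these forms are linearly independent. Note first that there cannot be three unmixed legs with the same base color, since that color would be used at least $0.54n-2\beta>n/2$ times. The legs form a cycle, so the number of mixed corners is not one. This leaves three cases.

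Case 1) At least three corners are mixed. Their forms are independent.

Case 2) No corner is mixed. All five base colors are equal, so at least three legs are mixed. The five forms of the legs are independent, because the cycle has odd length.

Case 3) Exactly two corners are mixed. They divide the legs into two arcs. The longer arc has at least three legs, all with one base color, so one of them is mixed. That leg has a corner that is not mixed, so its form is independent of the forms of the two mixed corners.

This proves the claim. There are at most $\binom{10}3=120$ choices of the three forms. Each form ranges over fewer than $N$ consecutive integers, so the conditions above allow it at most $r^2(2\beta+1)$ values. At most $q^2$ of the $q^5$ choices of corners give prescribed values to three independent forms. So the probability of exactly $\beta$ split cells is at most $120\,r^6(2\beta+1)^3/q^3$.

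Combining this with (\ref{eprob}), the gate is in the trace of $T$ with probability at most
\[
\exp(-\gamma r)\Bigl(2^{-n/100}+\frac{120\,r^6}{q^3}\sum_{\beta\ge0}(2\beta+1)^32^{-\beta}\Bigr).
\]
The sum converges and $r^6\exp(-\gamma r)$ is bounded, so this is $O(n^{-3})$.
\end{Proof}

By Lemma \ref{lbalanced}, the trace of the random triangulation always contains a balanced addition. By Lemma \ref{lrare} and the union bound, the program has $\Omega(n^3)$ of them. This proves Theorem \ref{tcubic}.

\section{Results for Random Data}

Finally, we return to the experiments in \cite{LG}. We model random data by an order chosen uniformly from all $n!$ orders. This is the distribution of the order of independent, identically distributed weights, given that they are distinct.

\begin{Theorem}\label{trandom}
For a uniformly random order $\pi$,
\[
\mathbb E\,K(\pi)=n-2+n\sum_{j=1}^{n-2}\frac{j-1}{(j+1)(j+2)}=n\ln n+O(n).
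\]
Hence the memoized search, and the smallest integral pure program that is correct on $\Omega_\pi$, both have expected size $\Theta(n\log n)$.
\end{Theorem}

\begin{Proof}
Node 1 governs $n-2$ nodes. To count the other pairs, fix a position on $P$ and a direction, and let $z$ be the node at that position. Let $1\le j\le n-2$, and consider the $j+2$ consecutive nodes that start at $z$. The middle $j$ of them form a pocket of $P_z$ exactly when the last of the $j+2$ is the lightest and $z$ is the second lightest. This has probability $1/((j+1)(j+2))$. Given this event, the lightest node of the pocket is equally likely to be in each of its $j$ positions, so $z$ governs $(j-1)/2$ nodes of the pocket on average. Summing over $j$, the $n$ positions and the two directions gives the formula. The $j$-th term of the sum is $1/j+O(1/j^2)$. The last statement follows from Theorems \ref{tupper} and \ref{tlower}.
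\end{Proof}

\end{document}
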